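# Sharp spectral thresholds for admissible estimation of a Hilbert valued Gaussian mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** The existence of admissible estimators is studied for the mean of a Gaussian measure with known injective covariance operator on an infinite-dimensional Hilbert space. The mean ranges over the whole space, the loss is the squared norm, and estimators are universally measurable maps with finite risk. For eigenvalues $\lambda_k=k^{-(\kappa+o(1))k}$, $\kappa>0$, a transition is found at factorial decay, $\kappa=1$. If $\kappa<1$, no estimator is admissible. Indeed, there is a single probability measure $\nu$ such that, for every estimator and $\nu$-almost every parameter value, the risk at that value can be reduced without being increased anywhere. If $\kappa>1$, there is no such $\nu$ and, under the continuum hypothesis, an admissible estimator exists. For componentwise estimators a second threshold is obtained, with no set-theoretic assumption. When $\log\lambda_{k+1}/\log\lambda_k\to\beta$, none is admissible if $\beta<\sqrt2$, whereas independent Cauchy priors give an admissible one if $\beta>\sqrt2$.

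**AMS 2000 subject classifications:** Primary 62C15; secondary 62C10, 60G15.

**Keywords and phrases:** Admissibility, componentwise Bayesian estimation, Hilbert valued Gaussian random variable, Stein effect, transient network.

## 1. Introduction

Since Stein [12] showed that the sample mean is inadmissible in dimension three, the admissible estimators of a finite-dimensional Gaussian mean have been studied in depth. They form a complete class, and they include the proper Bayes estimators with finite Bayes risk. Brown [5] proved that they are generalized Bayes, and related admissibility to the recurrence of a diffusion. For Gaussian processes, improvements of the classical estimator are given in [1] and [11], and admissible linear estimators are characterized in [8]. The closest antecedent of our work is due to Mandelbaum and Shepp [9]. For infinitely many square summable normal means, they found that admissibility depends on the weights in the quadratic loss, and that an estimator which is proper Bayes in each coordinate can be inadmissible.

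Bosq and Ruiz-Medina [4] compare componentwise Bayesian and classical estimators when the covariance operator is in the trace class and the mean is an arbitrary element of a Hilbert space. They prefer one estimator to another when its mean-square error is nowhere larger. This model is not dominated, so the usual arguments do not show that the preference relation has minimal elements.

The present paper locates the rates of decay of the covariance eigenvalues $\lambda_k$ at which minimal elements appear, among universally measurable estimators with finite risk. Suppose, for instance, that $\lambda_k=k^{-(\kappa+o(1))k}$ with $\kappa>0$. For $\kappa<1$, Theorem 1 shows that every estimator is inadmissible, and can be improved at almost every point with respect to a fixed probability measure. The theorem also covers polynomial and exponential decay. For $\kappa>1$, Theorem 2 shows that this almost everywhere statement fails for every probability measure. Under the continuum hypothesis, it also provides an admissible estimator. Thus, the critical rate is that of $1/k!$.

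Componentwise estimators, which are those considered in [4], require much faster decay. Assuming that $\log\lambda_{k+1}/\log\lambda_k$ has a limit, Theorem 3 shows that the critical value of this limit is $\sqrt2$. At that rate $\lambda_{k+2}\approx\lambda_k^2$, so a spectral window $[\lambda^2,\lambda]$ contains two eigenvalues. This is the form taken here by Stein's critical dimension.

Section 2 fixes the framework. Section 3 gives an infinite-dimensional transience criterion for inadmissibility. The two sides of the factorial threshold are proved in Sections 4 and 5. Componentwise estimators are studied in Section 6, and Section 7 describes what remains open.

## 2. Estimation and admissibility in Hilbert spaces

Let $H$ be an infinite-dimensional real separable Hilbert space, with orthonormal basis $\{v_j\}$, and let
$$C=\sum_{j\ge1}\lambda_j\,v_j\otimes v_j,\qquad \lambda_1\ge\lambda_2\ge\dots>0,\qquad \sum_j\lambda_j<\infty,$$
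be known. We observe $X\sim P_\theta=\mathcal N(\theta,C)$, with $\theta\in H$. A sample of size $n$ reduces to this case by sufficiency, with $C/n$ in place of $C$. None of our assumptions is affected by this change.

An *estimator* is a universally measurable map $\delta:H\to H$ with finite risk
$$R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2<\infty,\qquad\theta\in H.$$
We call $\delta$ *improvable at* $\theta$ if some estimator $\delta'$ satisfies $R(\cdot,\delta')\le R(\cdot,\delta)$ on $H$, with strict inequality at $\theta$. Hence $\delta$ is admissible if and only if it is nowhere improvable.

We use the standardized coordinates $x_j=\langle x,v_j\rangle/\sqrt{\lambda_j}$, so that the $X_j\sim\mathcal N(\theta_j,1)$ are independent. Put $e_j=\sqrt{\lambda_j}v_j$, identify $\mathbb R^k$ with the span of $e_1,\dots,e_k$, and let $\mathbb R^\infty=\bigcup_k\mathbb R^k$. For $z\in\mathbb R^\infty$, write
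$$|z|^2=\sum_jz_j^2,\qquad z\cdot x=\sum_jz_jx_j=\langle C^{-1}z,x\rangle,\qquad\|C^{-1}z\|^2=\sum_jz_j^2/\lambda_j.$$
For a finite set, $|A|$ is its cardinality. The letters $c,K$ denote positive constants that may change from line to line.

We will use the following result of Brown [5, Theorem 3.1.1]. *An admissible estimator of $t\in\mathbb R^k$ from $Y\sim\mathcal N(t,I)$, under squared error loss, equals $\nabla\Psi$ almost everywhere, where*
$$\Psi(y)=\log\int e^{y\cdot t-|t|^2/2}\,\Pi(dt)$$
*is finite everywhere, for some measure $\Pi$.* In particular, $\Psi$ is smooth and convex. The same holds for a quadratic loss with positive diagonal weight matrix $W$. Indeed, if a correction $g$ dominates under the unweighted loss, then $cW^{-1}g$ dominates under the weighted loss, with $c$ the smallest weight.

Admissibility will be proved with the following version of Blyth's method [3].

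**Lemma 1.** *Let $\delta$ have bounded risk, and let $\theta\in H$. For $i\ge1$, let $\Pi_i$ be a nonzero finite measure on $\theta+\mathbb R^{k_i}$, with posterior mean $b_i$ and marginal $Q_i=\int P_t\,\Pi_i(dt)$. Let $f_i$ be the Lebesgue density of the first $k_i$ coordinates under $Q_i$, and put*
$$r(\Pi_i)=\int\|\delta-b_i\|^2\,dQ_i.$$
*Suppose that $r(\Pi_i)/f_i(X)\to0$ in $P_\theta$-probability. Then every estimator $\delta'$ with $R(\cdot,\delta')\le R(\cdot,\delta)$ on $\theta+\mathbb R^\infty$ equals $\delta$, $P_\theta$-a.s.*

**Proof.** Comparison of Bayes risks gives $\int\|\delta'-b_i\|^2dQ_i\le r(\Pi_i)$. The standard Gaussian density is at most one, so $dQ_i/dP_\theta\ge f_i$. Therefore,
$$E_\theta\big[\|\delta'(X)-\delta(X)\|^2f_i(X)\big]\le4r(\Pi_i),$$
and the conclusion follows from Fatou's lemma. ∎

## 3. A transience criterion for inadmissibility

The results of this section apply to any infinite subfamily of the coordinates, relabelled $1,2,\dots$. The spaces $\mathbb R^k$ and $\mathbb R^\infty$ then refer to that subfamily. The other coordinates are still observed, and $\theta$ still ranges over all of $H$.

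### 3.1. Potentials

A *potential* for $\delta$ consists of a Borel set $\Omega=\Omega+\mathbb R^\infty$ and Borel functions $\gamma=(\gamma_j)$ on $\Omega$ with the following properties:

(a) For every $\theta\in H$ and every $j$, $\delta_j(X)=X_j+\gamma_j(X)$, $P_\theta$-a.s. on $\{X\in\Omega\}$.

(b) For $x\in\Omega$ and $k\ge1$, the map $z\mapsto(z_j+\gamma_j(x+z))_{j\le k}$ is the gradient of a $C^1$ convex function on $\mathbb R^k$.

On each coset of $\mathbb R^\infty$ in $\Omega$ there is then a function $U$, unique up to an additive constant, with $\partial_jU=\gamma_j$. It satisfies
$$U(x+z)\ge U(x)+z\cdot\gamma(x)-|z|^2/2,\qquad z\in\mathbb R^\infty.\tag{1}$$
Put $m=e^U$. Only the ratios $m(x+z)/m(x)$, which are Borel functions, will matter.

**Lemma 2.** *Given an estimator $\delta$ and a Borel probability measure $\nu$ on $H$, there is a potential for $\delta$ such that, for $\nu$-almost every $\theta$, either $P_\theta(\Omega)=1$ or $\delta$ is improvable at $\theta$.*

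**Proof.** Choose a Borel map $\delta^0$ equal to $\delta$ outside a Borel set $\mathcal S$ with $\int P_\theta(\mathcal S)\,\nu(d\theta)=0$. For fixed $k$, write $x=(y,\zeta)\in\mathbb R^k\times(\mathbb R^k)^\perp$, and let $d_\zeta(y)$ be the first $k$ coordinates of $\delta^0(y,\zeta)$.

Let $\Omega_k$ be the set of $x$ for which the $\zeta$-section of $\mathcal S$ is Lebesgue null and $d_\zeta$ is a.e. the gradient of a $C^1$ convex function. Such gradients form a closed subset of $C(\mathbb R^k;\mathbb R^k)$, and this space embeds continuously in the space of measurable maps with convergence in Gaussian measure. By the Lusin–Souslin theorem [7, 15.1], $\Omega_k$ is Borel, and so is the version $d^k(x)$ of $d_\zeta(y)$ that is continuous in $y$.

Let $\Omega_k'$ be the set of $x\in\Omega_k\cap\Omega_{k+1}$ such that $d^k_j=d^{k+1}_j$ on $x+\mathbb R^k$ for all $j\le k$. Define
$$\Omega=\liminf_k\Omega_k',\qquad\gamma_j(x)=\lim_kd_j^k(x)-x_j.$$
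Property (b) holds by construction, and (a) follows from Fubini's theorem. If $P_\theta(\Omega_k)=1$ for all $k$, then Fubini's theorem and continuity give $P_\theta(\Omega)=1$.

It remains to consider $\theta$ with $P_\theta(\mathcal S)=0$ and $P_\theta(\Omega_k)<1$ for some $k$. Denote by $R_k(t,d)$ the risk in the $k$-dimensional problem. If it is finite for all $t\in\mathbb Q^k$, it is finite and continuous everywhere. Indeed, for $t$ in a compact set, the density of $\mathcal N(t,I)$ is bounded by a fixed linear combination of finitely many such densities with rational means.

Let $\mathcal Z$ be the Borel set of $\zeta$ for which the section of $\mathcal S$ is null and $R_k(\cdot,d_\zeta)$ is finite on $\mathbb Q^k$. Since $\delta$ has finite risk, $P_\theta(\zeta\in\mathcal Z)=1$. The set
$$\big\{(\zeta,d)\in\mathcal Z\times L^2(\mathcal N(0,I_k);\mathbb R^k):\ d\ne d_\zeta,\ R_k(\cdot,d)\le R_k(\cdot,d_\zeta)\text{ on }\mathbb Q^k\big\}$$
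is Borel. By Brown's theorem, its projection on $\mathcal Z$ has positive probability. The Jankov–von Neumann theorem [7, 18.1] gives a measurable selection $d'_\zeta$, which is Borel on some Borel set $\mathcal Z'$ of positive probability.

For $\zeta\in\mathcal Z'$, replace the first $k$ coordinates of $\delta$ by a jointly Borel version of $(d_\zeta+d'_\zeta)/2$. By strict convexity, this strictly reduces the conditional risk given $\zeta\in\mathcal Z'$, at every parameter value. Hence $\delta$ is improvable at $\theta$. ∎

### 3.2. The network associated with an estimator

Put $\ell_j=\lceil4\sqrt{\log(j+1)}\,\rceil$, and let $\Lambda\subset\mathbb R^\infty$ be the group generated by the vectors $\ell_je_j$. Note that
$$\sum_jP_\theta(|X_j-\theta_j|\ge\ell_j/2)<\infty.\tag{2}$$
Consider weights $a(z)=a(-z)>0$, $z\in\Lambda$, such that
$$\bar a=\sum_{z\in\Lambda}a(z)\big(1+\|C^{-1}z\|^2\big)<\infty.\tag{3}$$
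Given a potential, the *network of* $x\in\Omega$ has vertex set $x+\Lambda$, and the edge joining $y$ to $y+z$ has conductance
$$\sigma(y,z)=a(z)\min_{0\le t\le1}m(y+tz).$$
Its random walk chooses edges with probabilities proportional to their conductances. By the Dirichlet criterion [14, Theorem 2.12], the walk is transient if and only if
$$\mathcal E(\varphi)=\sum_{y\in x+\Lambda}\sum_{z\in\Lambda}\sigma(y,z)\,(\varphi(y+z)-\varphi(y))^2$$
is bounded away from zero over finitely supported $\varphi$ with $\varphi(x)=1$.

The next result follows Brown's principle that transience produces an improvement. The growing mesh $\ell_j$ is what makes the construction measurable in infinite dimension.

**Proposition 1.** *Suppose that, with positive $P_{\theta^0}$-probability, $X\in\Omega$ and the network of $X$ is transient. Then $\delta$ is improvable at $\theta^0$.*

**Proof.** Call $o$ a *root* if $o_j-\theta^0_j\in[-\ell_j/2,\ell_j/2)$ for all $j$. A coset of $\Lambda$ contains at most one root. By (2), $X+\Lambda$ contains one, $P_{\theta^0}$-a.s.

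If the network of $x\in\Omega$ has a root, let $h(x)$ be the probability that the walk started at $x$ never visits it. Otherwise put $h(x)=0$. The function $h$ is Borel, vanishes at roots, and is harmonic elsewhere. Define
$$\Delta_z(y)=h(y+z)-h(y),\qquad\Phi_z(y,t)=\sigma(y,z)\Delta_z(y)\,[h(y)+t\Delta_z(y)],\quad0\le t\le1.$$
Then $|\Phi_z(y,t)|\le a(z)m(y+tz)$, and
$$\sum_z\Phi_z(y,0)=0,\qquad\Phi_z(y,1)=-\Phi_{-z}(y+z,0).\tag{4}$$
For $x\in\Omega$, put
$$F_z(x)=\int_0^1\frac{\Phi_z(x-tz,t)}{m(x)}\,dt,\qquad J_z(x)=\int_0^1\frac{\sigma(x-tz,z)\,\Delta_z(x-tz)^2}{m(x)}\,dt.$$
All such ratios are set equal to zero outside $\Omega$. Let $g=\sum_zF_z\,C^{-1}z$ and $J=\sum_zJ_z$. By (3), both series converge uniformly, and the Cauchy–Schwarz inequality gives
$$\|g\|^2\le\bar aJ.\tag{5}$$

Fix any $\theta\in H$ and $z\in\Lambda\cap\mathbb R^k$, and condition on the component of $X$ orthogonal to $\mathbb R^k$. On a section contained in $\Omega$, let $w$ be the conditional density of $X$ divided by $m$. Then $\partial_jw(y)=-(y_j+\gamma_j(y)-\theta_j)w(y)$. By (a), the conditional expectation of $F_z(X)\,z\cdot(\delta(X)-\theta)$ equals
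$$-\int\!\!\int_0^1\Phi_z(y,t)\,\frac d{dt}w(y+tz)\,dt\,dy.$$
Integration by parts in $t$, together with the second identity in (4), yields
$$E_\theta\big[F_z(X)\,z\cdot(\delta(X)-\theta)\big]=E_\theta\left[\frac{\Phi_z(X,0)+\Phi_{-z}(X,0)}{m(X)}+J_z(X)\right].$$
We may sum over $z$, by (3) and the finiteness of the risk. The first identity in (4) then gives $E_\theta\langle g(X),\delta(X)-\theta\rangle=E_\theta J(X)$. From (5),
$$R(\theta,\delta-g/\bar a)\le R(\theta,\delta)-E_\theta J(X)/\bar a,\qquad\theta\in H.$$

On a transient network with a root, $h$ is not constant. Hence $P_{\theta^0}(\Delta_z(X)\ne0)>0$ for some $z$. Translations by $tz$ preserve null sets, so $E_{\theta^0}J(X)>0$. ∎

## 4. Inadmissibility of all estimators below the factorial rate

**Assumption A1.** There exist $\kappa\in(0,1)$, constants $c,K>0$, and distinct indices $j_1,j_2,\dots$ such that
$$c\,k^{-\kappa k}\le\lambda_{j_k}\le Kk^{-4},\qquad k\ge1.$$

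**Remark 1.** Assumption A1 holds if $\lambda_k=k^{-(\kappa'+o(1))k}$ with $0<\kappa'<1$. It also holds if $\inf_j\lambda_{j+1}/\lambda_j>0$, since a subsequence is then of geometric order. This includes Brownian motion and the three covariance models in Section 6.2 of [4].

**Theorem 1.** *Under Assumption A1, there is a compactly supported probability measure $\nu$ on $H$ such that every estimator is improvable at $\nu$-almost every $\theta$. In particular, no estimator is admissible. The improvements of a Borel estimator can be chosen Borel.*

We work with the coordinates $j_k$, relabelled $k$. Let $\nu$ be the law of $\sum_ji_j\ell_je_j$, where the $i_j$ are independent and uniform on $\{1,\dots,j\}$. Its support is compact, because $\sum_j\lambda_jj^2\ell_j^2<\infty$. Fix an estimator $\delta$ and the potential given by Lemma 2. Put
$$D_k=\{z\in\Lambda\cap\mathbb R^k:|z|^2\le k\},\qquad a_k=9^{-k}k^{-\kappa k},\qquad a(z)=\sum_{k:\,z\in D_k}a_k.$$
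The elements of $D_k$ are integer vectors with $\sum_j|z_j|\le k$, so $|D_k|\le2^k\binom{2k}k\le8^k$. They also satisfy $\|C^{-1}z\|^2\le Kk^{1+\kappa k}$. Hence (3) holds.

Choose $0<\varepsilon<1-\kappa$, and define
$$n_k=k^{(1-\varepsilon)k},\qquad B_k=\Big\{\sum_{j\in I}\ell_je_j:\ I\subset\{1,\dots,k\},\ |I|\le\lceil k^{1-\varepsilon/2}\rceil\Big\}.$$

### 4.1. Two geometric lemmas

Two vertices $y,y'$ of a network are *$k$-linked* if there is a vertex $p$ such that
$$p-y\in D_k,\quad p-y'\in D_k,\quad(p-y)\cdot\gamma(y)\ge0,\quad(p-y')\cdot\gamma(y')\ge0.$$
By (1), this implies
$$\sigma(y,p-y)\ge a_ke^{-k/2}m(y),\qquad\sigma(y',p-y')\ge a_ke^{-k/2}m(y').\tag{6}$$

**Lemma 3.** *For all large $k$ and every $x\in\Omega$, among any three distinct points of $x-B_k$, two are $k$-linked.*

**Proof.** Let $y_1,y_2,y_3$ be the points. Put $s=\lceil k^{1-\varepsilon/2}\rceil$ and $r=\ell_k\sqrt s$, so that $|y_i-x|\le r$. Let $I$ be the union of the supports of the vectors $y_i-x$. Then $|I|\le3s$.

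Choose unit vectors $u_i\in\mathbb R^I$ such that the restriction of $\gamma(y_i)$ to $I$ is a nonnegative multiple of $u_i$. Since $|u_1+u_2+u_3|^2\ge0$, we may suppose that $u_1\cdot u_2\ge-1/2$.

Round $x+4r(u_1+u_2)$ to a nearest point $p$ of $x+(\Lambda\cap\mathbb R^I)$. The rounding error is at most $\ell_k\sqrt{3s}/2\le r$. For $i=1,2$,
$$u_i\cdot(p-y_i)\ge2r-r-r=0,\qquad|p-y_i|\le10r.$$
Finally, $10r\le\sqrt k$ for large $k$. ∎

**Lemma 4.** *If $A$ is contained in a coset of $\Lambda$ and $|A|\le n_k$, then*
$$|A+B_k|\ge\exp(k^{\varepsilon/2}/4)\,|A|.$$

**Proof.** Splitting $A$ among the cosets of $\mathbb R^k$, and rescaling the coordinates, we may suppose that $\emptyset\ne A\subset\mathbb Z^k$ and $B_k\subset\{0,1\}^k$. Put $\Theta=|A+B_k|/|A|$.

Plünnecke's inequality (see [10]) provides a nonempty $A'\subset A$ with $|A'+iB_k|\le\Theta^i|A'|$, where $iB_k$ is the $i$-fold sumset. Take $i=\lceil k^{\varepsilon/2}\rceil$, so that $iB_k\supset\{0,1\}^k$. The Brunn–Minkowski inequality for $A'+[0,1]^k$ and $[0,1]^k$ gives
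$$|A'+\{0,1\}^k|\ge(|A'|^{1/k}+1)^k\ge|A'|(1+k^{\varepsilon-1})^k\ge|A'|\exp(k^\varepsilon/2).$$
Hence $i\log\Theta\ge k^\varepsilon/2$, while $i\le2k^{\varepsilon/2}$. ∎

### 4.2. Transience at almost every point

Fix $k_0$ such that Lemma 3 holds for $k\ge k_0$. For $N\ge k_0$ and $x\in\Omega$, consider the box
$$Q=x+\Big\{\sum_{j\le N}i_j\ell_je_j:\ i_j\in\{1,\dots,j\}\Big\}.$$
Let $W\subset Q$ and $k_0\le k\le N$. A nonempty set $A\subset W$ is a *$k$-trap of $W$* if $|A|\le n_k$ and at least half of its points are not $k$-linked to any point of $W\setminus A$. A point $o\in Q$ is *good* if it minimizes $U$ on some set $W\subset Q$ that contains $o$ and has no traps.

The overlap count in the next proof is modelled on Blichfeldt's bound for sphere packings [2].

**Lemma 5.** *The proportion of points of $Q$ that are not good is at most*
$$\omega(k_0)=\sum_{k\ge k_0}4(k+1)\exp(-k^{\varepsilon/2}/4).$$

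**Proof.** Start with $W=Q$, and repeat the following step until $W$ is empty. If $W$ has a trap, remove one, recording its index $k$. Otherwise, remove a point minimizing $U$ on $W$. Points removed in the second way are good.

Fix $k$. For each removed $k$-trap $A$, let $A^\circ$ consist of its points that had no $k$-link to $W\setminus A$ at the time of removal. Every later trap is contained in that set $W\setminus A$. Hence there is no $k$-link between two different sets $A^\circ$.

By Lemma 3, no point belongs to three of the sets $A^\circ+B_k$. They all lie in $Q+B_k$, which has at most $(k+1)|Q|$ points. Lemma 4 now gives
$$\sum_A|A|\le2\sum_A|A^\circ|\le4(k+1)\exp(-k^{\varepsilon/2}/4)\,|Q|.$$
Summation over $k$ concludes the proof. ∎

The absence of traps is an isoperimetric inequality. In the spirit of [13], it yields a lower bound on the energy.

**Lemma 6.** *There is $c(k_0)>0$, independent of $N$ and $Q$, with the following property. If $o$ is good, $\varphi(o)=1$, and $\varphi$ is supported on at most $n_N/2$ vertices, then $\mathcal E(\varphi)\ge c(k_0)m(o)$.*

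**Proof.** Let $W$ be a set without traps on which $o$ minimizes $U$. Choose an intermediate vertex $p$ for each ordered $k$-linked pair in $W$. Given one member of the pair and $p$, there are at most $8^k$ possibilities for the other member. By (6),
$$\sum_{y,y'\in W\ k\text{-linked}}(\varphi(y)-\varphi(y'))^2\le\frac{4\cdot8^ke^{k/2}}{a_k}\,\frac{\mathcal E(\varphi)}{m(o)}.\tag{7}$$

For $0<t\le1$, let $A_t=\{y\in W:\varphi(y)\ge t\}$. For $i\ge0$, let $T_i=\{t:2^i\le|A_t|<2^{i+1}\}$, and let $\tau_i$ be its length. Then $\sum_i\tau_i=1$. Let $k=k(i)$ be the least integer $k\ge k_0$ with $2^{i+1}\le n_k$. If $T_i$ is nonempty, then $k\le N$.

For $t\in T_i$, the set $A_t$ is not a $k$-trap. Thus at least $2^{i-1}$ of the $k$-linked pairs satisfy $\varphi(y)\ge t>\varphi(y')$. The sets $A_t$ are nested, and each vertex has at most $64^k$ links. Hence at most $2^{i+1}64^k$ pairs occur as $t$ ranges over $T_i$.

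Integrating over $T_i$, and applying the Cauchy–Schwarz inequality and (7), we obtain
$$\tau_i^2\le2^{-i}e^{Kk}k^{\kappa k}\,\mathcal E(\varphi)/m(o).$$
When $k(i)=k>k_0$, we have $2^{i+1}>n_{k-1}$. Summing first over the $i$ with a given $k(i)$,
$$1\le\Big(\frac{\mathcal E(\varphi)}{m(o)}\Big)^{1/2}\left[K(k_0)+\sum_{k>k_0}\Big(\frac{e^{Kk}k^{\kappa k}}{n_{k-1}}\Big)^{1/2}\right].$$
The series converges because $\kappa<1-\varepsilon$. ∎

**Proof of Theorem 1.** Let $\theta\sim\nu$ and $X=\theta+Z$, with $Z\sim\mathcal N(0,C)$ independent of $\theta$. Given $Z$ and $(\theta_j)_{j>N}$, the point $X$ is uniform on a box $Q_N$. This box is either contained in $\Omega$ or disjoint from it. By Lemma 5,
$$P(X\in\Omega,\ X\text{ is not good in }Q_N)\le\omega(k_0).$$
If $X$ is good for infinitely many $N$, its network is transient, by Lemma 6. Fatou's lemma therefore gives
$$P(X\in\Omega,\ \text{the network of }X\text{ is recurrent})\le\omega(k_0).$$
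Letting $k_0\to\infty$, this probability is zero. Hence it is also zero under $P_\theta$, for $\nu$-almost every $\theta$. Lemma 2 and Proposition 1 show that $\delta$ is improvable at $\nu$-almost every $\theta$. Both constructions preserve Borel measurability. ∎

**Remark 2.** The improving estimator depends on $\theta$. When $\delta$ is Bayes with finite Bayes risk, each improvement is strict only on a set of prior probability zero, so there is no conflict with Bayes optimality.

## 5. Bayesian estimation beyond the factorial rate

We return to the full sequence of coordinates.

**Assumption A2.** For some $\kappa>1$, $\lambda_k\le k^{-\kappa k}$ for all large $k$.

**Theorem 2.** *Under Assumption A2, the following statements hold.*

*(i) For every Borel probability measure $\nu$ on $H$, there is a continuous estimator with bounded risk which is Bayes for a proper prior on $H$ and which, for $\nu$-almost every $\theta$, is not improvable at $\theta$.*

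*(ii) If the continuum hypothesis holds, there is an admissible universally measurable estimator.*

### 5.1. Construction of the prior

Choose $0<\eta<1/6$ with $(1-2\eta)\kappa>1$. Let $k_0=0$, take $k_1$ large, and put $k_{l+1}=\lceil\lambda_{k_l}^{-\eta}\rceil$ for $l\ge1$. Then $k_l\le\log k_{l+1}$. Block $l$ consists of the coordinates $k_{l-1}<j\le k_l$. Its dimension is $d_l\sim k_l$, and $x_{[l]}$ denotes the corresponding part of $x$. Omitting the index $l$, set
$$\rho=\sqrt d\,\log d,\qquad L=8d\rho,\qquad Z\sim\mathcal N(0,I_d).$$

We use a random carving by balls, a device familiar from metric embeddings [6]. Independently for each block, let $(\xi_i,\tau_i)$ be a Poisson process on $\mathbb R^d\times(0,\infty)$ with Lebesgue intensity. Define the *cells*
$$F_i=B(\xi_i,L)\setminus\bigcup_{\tau_{i'}<\tau_i}B(\xi_{i'},L+2\rho),\qquad F=\bigcup_iF_i.$$
Different cells are at distance at least $2\rho$. For fixed $x$, the ball $B(x,\rho)$ lies in a cell if the earliest centre in $B(x,L+3\rho)$ falls in $B(x,L-\rho)$. Thus
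$$P(B(x,\rho)\subset F)\ge\Big(\frac{L-\rho}{L+3\rho}\Big)^d\ge\frac12.\tag{8}$$

Let the prior $\pi_l$ on the block have density proportional to
$$q=\psi\,(\mathbf 1_F+e^{-\rho^2/4}),\qquad\psi(t)=\Big(1+\frac{|t|}{dL}\Big)^{-d^2}.$$
The function $\log\psi$ is Lipschitz with constant $d/L\le1$.

Consider any density $q'$ with $e^{-\rho^2/4}\psi\le q'\le2\psi$, and let $b'$ be its posterior mean. Then
$$Eq'(x+Z)\ge e^{-\rho^2/4-\sqrt d}\,\psi(x),\qquad|b'(x)-x|\le K\rho.\tag{9}$$
The first bound follows from Jensen's inequality. Together with $Ee^{|Z|^2/4+|Z|}\le e^{Kd}$, it shows that the posterior expectation of $e^{|t-x|^2/4}$ is at most $e^{\rho^2/4+Kd}$. Another application of Jensen's inequality gives the second bound.

Since $\int_{\mathbb R^d}(1+|u|)^{-d-1}du\le K$, we have
$$\int q\le K(dL)^d,\qquad\int_{|t|>dL}q\le K(dL)^d\,2^{d-d^2}.$$
By (9), also $\int q\ge e^{-\rho^2/4-\sqrt d}$. Hence $\pi_l(|t|>d^3)\le e^{-cd^2}$. As $d_{l+1}^6\lambda_{k_l}\le K\lambda_{k_l}^{1-6\eta}$ is summable, the product $\bigotimes_l\pi_l$ is carried by $H$. The same bounds show that the marginal density $m_l$ of block $l$ satisfies
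$$m_l(x)\ge(2+|x|)^{-Kd_l^2}.\tag{10}$$

Let $\delta$ be the posterior mean, computed block by block. By (9), the blocks after $l$ contribute at most
$$K\sum_{i\ge l}d_{i+1}^2\lambda_{k_i}\le K\lambda_{k_l}^{1-2\eta}\tag{11}$$
to $\|\delta(x)-x\|^2$, and also to the risk. Thus $\delta$ is $H$ valued and continuous, and its risk is bounded.

Writing $F^{(l)}$ for the set $F$ of block $l$, define
$$G=\Big\{x\in H:\ \limsup_l\ \rho_l^{-1}\operatorname{dist}\big(x_{[l]},\mathbb R^{d_l}\setminus F^{(l)}\big)\ge1\Big\}.$$

### 5.2. Admissibility

**Lemma 7.** *Let $\theta\in G$. If $R(\cdot,\delta')\le R(\cdot,\delta)$ on $\theta+\mathbb R^\infty$, then $\delta'=\delta$, $P_\theta$-a.s.*

**Proof.** For infinitely many $l$, the ball $B(\theta_{[l]},\rho/2)$ lies in a cell $F_*$. For such $l$, put
$$\mu=\frac{\psi\mathbf 1_{F_*}}{\psi(\theta_{[l]})},\qquad\mu'=\frac q{\psi(\theta_{[l]})}-\mu.$$
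Let $\Pi_l$ be $\pi_1\otimes\dots\otimes\pi_{l-1}\otimes\mu(t)dt$ on the first $l$ blocks, with the remaining coordinates fixed at those of $\theta$.

On $B(\theta_{[l]},3L)$, the ratio $\psi/\psi(\theta_{[l]})$ lies in $[e^{-3d},e^{3d}]$. The volume $V$ of this ball satisfies
$$V\le(KL/\sqrt d)^d=\exp\{(1+o(1))\,d\log d\}.\tag{12}$$
In particular, $\Pi_l$ has mass at most $e^{3d}V$.

The blocks before $l$ contribute nothing to $r(\Pi_l)$. In block $l$, let $f,f'$ be the marginal densities, and $b,b'$ the posterior means, for $\mu,\mu'$. Since $\delta_{[l]}=(fb+f'b')/(f+f')$,
$$f\,|\delta_{[l]}-b|^2\le\min(f,f')\,|b'-b|^2\le\min(f,f')\,\big(KL+\operatorname{dist}(x,F_*)\big)^2.\tag{13}$$
Here we used (9) for $b'$, and the fact that $b$ lies in the closed convex hull of $F_*$.

If $\operatorname{dist}(x,F_*)\le\rho$, then $x\in B(\theta_{[l]},3L)$, and all other cells are at distance at least $\rho$ from $x$. Hence
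$$f'(x)\le e^{3d}E\big[e^{|Z|}(\mathbf 1_{|Z|\ge\rho}+e^{-\rho^2/4})\big]\le e^{Kd-\rho^2/4}.$$
Over the remaining $x$, the integral of (13) is at most
$$e^{3d}V\,E\big[(KL+|Z|)^2\mathbf 1_{|Z|>\rho}\big]\le Ve^{Kd-\rho^2/4}.$$
We add the later blocks by (11). Then (12) and Assumption A2 give
$$r(\Pi_l)\le Ve^{Kd}\big(e^{-\rho^2/4}+\lambda_{k_l}^{1-2\eta}\big)\le e^{-cd\log d}.$$

It remains to bound the marginal density from below. With $P_\theta$-probability tending to one, $|X_{[l]}-\theta_{[l]}|\le\rho/4$, and then $f(X_{[l]})\ge e^{-3d}/2$. For $i<l$, we have $|X_{[i]}|\le\|X\|\,k_l^{1/(2\eta)}$. By (10),
$$\prod_{i<l}m_i(X_{[i]})\ge\exp\{-O(\log^3k_l)\}\quad\text{a.s.}$$
Lemma 1 therefore applies. ∎

**Proof of Theorem 2.** (i) By (8) and the independence of the blocks, each fixed $x\in H$ belongs to the random set $G$ with probability one. By Fubini's theorem, given $\nu$, some realization satisfies $\nu(G)=1$. Lemma 7 proves the assertion.

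(ii) Consider the subspace $H_0=\{x:|x_{[l]}|/\rho_l\to0\}$. It contains $\mathbb R^\infty$, and every realization of $G$ is invariant under $H_0$. Moreover, $P_\theta(\theta+H_0)=1$, because $\sum_ld_l/\rho_l^2<\infty$.

Under the continuum hypothesis, list the Borel probability measures on $H$ as $\nu_\alpha$, $\alpha<\omega_1$. Choose realizations $(\delta^\alpha,G_\alpha)$ with $\nu_\alpha(G_\alpha)=1$. The sets
$$G'_\alpha=G_\alpha\setminus\bigcup_{\alpha'<\alpha}G_{\alpha'}$$
are Borel and invariant under $H_0$. They partition $H$, since the list includes all point masses.

Define $\delta^*=\delta^\alpha$ on $G'_\alpha$. Each $\nu_\alpha$ is carried by countably many of these sets, so $\delta^*$ is universally measurable. If $\theta\in G'_\alpha$, then $\delta^*=\delta^\alpha$, $P_t$-a.s., for every $t\in\theta+\mathbb R^\infty$. Thus $\delta^*$ has finite risk at $\theta$ and, by Lemma 7, is not improvable there. ∎

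## 6. Componentwise estimation

An estimator is *componentwise* if $\delta_j(x)$ depends only on $x_j$, for every $j$. The classical and Bayesian mean estimators of [4] are of this form.

**Assumption A3.** The ratio $\log\lambda_{k+1}/\log\lambda_k$ converges to $\beta\in[1,\infty]$.

**Theorem 3.** *Under Assumption A3, the following statements hold.*

*(i) If $\beta<\sqrt2$, every componentwise estimator is inadmissible.*

*(ii) If $\beta>\sqrt2$, give the coefficients $\langle\theta,v_j\rangle$ independent centred Cauchy priors with scales $j^{-2}$. The resulting componentwise posterior mean is admissible.*

In both parts, the competing estimators are arbitrary. Write $\lambda_j=e^{-2s_j}$, so that $s_{j+1}/s_j\to\beta$.

### 6.1. Proof of (i)

If some $\delta_j$ is inadmissible in its one-dimensional problem, then $\delta$ is inadmissible. Otherwise, Brown's theorem gives $\delta_j(x)=x_j+U_j'(x_j)$ a.e., with $U_j''\ge-1$. This defines a potential with $\Omega=H$.

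If $\beta=1$, pass to a subfamily of coordinates with $s_j\sim(6/5)^j$. We may thus suppose that $1<\beta<\sqrt2$. Choose $\varepsilon>0$ with $\beta^2<2-\varepsilon$, and put
$$g_j=s_j^{2/3},\qquad N_j=\lceil e^{(1-\varepsilon)s_j}\rceil.$$
After discarding finitely many coordinates, $\ell_j\le g_j/8$ and $g_j^2/16\ge s_j>0$ for all $j$.

*Choice of the parameter.* There are two kinds of coordinates. In each case we change the sign of $v_j$ if necessary.

Call $j$ *steep* if $|U_j'(t)|\ge g_j$ for some $|t|\le3N_j\ell_j$. We may suppose that $U_j'(t)\ge g_j$, so that $U_j'\ge g_j/2$ on $[t,t+g_j/2]$. Put $\theta_j^0=t+\ell_j$, and choose $z_j^*\in\ell_j\mathbb Z\cap[g_j/8,g_j/4]$. If $|x_j-\theta_j^0|\le\ell_j/2$, then $U_j$ increases on $[x_j,x_j+z_j^*]$, with total increase at least $s_j$.

Otherwise, call $j$ *flat*, and let $\theta_j^0$ minimize $U_j$ on $[-2N_j\ell_j,2N_j\ell_j]$. We may suppose that $\theta_j^0\le0$. If $|x_j-\theta_j^0|\le\ell_j/2$, then $U_j\ge U_j(x_j)-g_j\ell_j$ on $[x_j,x_j+N_j\ell_j]$.

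Set the discarded coordinates of $\theta^0$ equal to zero. Since $\lambda_j(\theta_j^0)^2\le K\ell_j^2e^{-2\varepsilon s_j}$, we have $\theta^0\in H$. By (2), the set of $x$ with $|x_j-\theta_j^0|\le\ell_j/2$ for all $j$ has positive $P_{\theta^0}$-probability. We show that, for suitable weights, every such $x$ has a transient network.

*Choice of the weights.* For integers $i\ge0$, let $u_j(i)$ be the length of $[s_j,(2-\varepsilon)s_j]\cap[0,i]$. For some $\eta_0>0$ and all large $j$, we have $(2-\varepsilon)s_j\ge(1+\eta_0)s_{j+2}$. The intervals $[s_j,s_{j+2}]$ cover a half-line twice, and the intervals $[s_{j+2},(1+\eta_0)s_{j+2}]$ cover a set of positive lower density. Hence there is $\eta>0$ such that
$$\sum_ju_j(i)\ge(2+2\eta)\,i\qquad\text{for large }i.\tag{14}$$

Define $S_i=\prod_jS_{ij}\subset\Lambda$ by
$$S_{ij}=\begin{cases}\{0\},&i\le s_j,\\ \{z_j^*\},&i>s_j,\ j\text{ steep},\\ \ell_j\{0,1,\dots,\lceil e^{u_j(i)}\rceil-1\},&i>s_j,\ j\text{ flat}.\end{cases}$$
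Only $O(\log i)$ indices satisfy $s_j\le i+1$. Therefore, the symmetric set $E_i=(S_{i+1}-S_i)\cup(S_i-S_{i+1})$ has at most $e^{o(i)}|S_{i+1}|$ elements, and they satisfy $\|C^{-1}z\|^2\le e^{2i+o(i)}$. We can thus choose weights satisfying (3) and
$$a(z)\ge e^{-(2+\eta)i}/|S_{i+1}|,\qquad z\in E_i.$$

*Transience.* On every segment from $x+S_i$ to $x+S_{i+1}$,
$$U-U(x)\ge\sum_{j\text{ steep}}u_j(i)-\sum_{s_j\le i+1}g_j\ell_j,$$
and the last sum is $o(i)$. Also, $\log|S_i|\ge\sum_{j\text{ flat}}u_j(i)$. By (14), each such edge has conductance at least
$$\frac{m(x)\,e^{\eta i-o(i)}}{|S_i|\,|S_{i+1}|}.$$

Let $\varphi$ be finitely supported with $\varphi(x)=1$, and let $\bar\varphi_i$ be its average over $x+S_i$. By Jensen's inequality,
$$(\bar\varphi_i-\bar\varphi_{i+1})^2\le e^{-\eta i+o(i)}\,\mathcal E(\varphi)/m(x).$$
Now $\bar\varphi_0=1$. Moreover, $\bar\varphi_i\to0$, since either $|S_i|\to\infty$, or infinitely many coordinates are steep and $S_i$ leaves every finite set. Summing the square roots gives $\mathcal E(\varphi)\ge c\,m(x)$. Proposition 1 shows that $\delta$ is improvable at $\theta^0$. ∎

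### 6.2. Proof of (ii)

Choose $\beta_0$ with $\sqrt2<\beta_0<\beta$, so that $s_{j+1}\ge\beta_0s_j$ for large $j$. The prior is carried by $H$, by the Borel–Cantelli lemma.

In standardized coordinates, its $j$th density $\pi_j$ is Cauchy with scale $j^{-2}e^{s_j}$. These scales are bounded away from zero, so the functions $\log\pi_j$ are uniformly Lipschitz. Hence $|\delta_j(x)-x_j|\le K$, and coordinate $j$ contributes at most $K\lambda_j$ to the risk. Furthermore,
$$\frac{c\,j^{-2}e^{-s_j}}{1+\|x\|^2}\le\pi_j(x_j)\le j^2e^{-s_j},\qquad x\in H.\tag{15}$$

Fix $\theta\in H$ and $k$. Put
$$M=e^{s_{k+1}-s_k}\ge1,\qquad\chi(t)=e^{-|t-\theta_k|/M}.$$
Let $\Pi_k$ have density $\pi_1\otimes\dots\otimes\pi_{k-1}\otimes(\chi\pi_k)$ on the first $k$ coordinates, with the others fixed at those of $\theta$. By (15), its mass is at most $2k^2Me^{-s_k}$.

Its posterior mean $b$ agrees with $\delta$ in the coordinates before $k$. In coordinate $k$,
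$$b_k(x)-\delta_k(x)=\frac{E\big[(t-\delta_k(x))\,(\chi(t)/\chi(x_k)-1)\mid x_k\big]}{E\big[\chi(t)/\chi(x_k)\mid x_k\big]},$$
where the expectations refer to the posterior under $\pi_k$. The posterior density of $u=t-x_k$ is at most $Ke^{-u^2/2+K|u|}$, and $|\log(\chi(t)/\chi(x_k))|\le|u|/M$. Thus $|b_k-\delta_k|\le K/M$.

Since $\lambda_k/M^2=\lambda_{k+1}$ and $\sum_{j>k}\lambda_j\le K\lambda_{k+1}$,
$$r(\Pi_k)\le Kk^2Me^{-s_k}\lambda_{k+1}=Kk^2e^{-2s_k-s_{k+1}}.$$
By (15) and the uniform Lipschitz bounds, the marginal density satisfies
$$f_k(X)\ge\exp\Big\{-\sum_{j\le k}s_j-O(k\log k)\Big\}\qquad P_\theta\text{-a.s.}$$
Finally, $\sum_{j\le k}s_j\le\beta_0s_k/(\beta_0-1)+O(1)$, and therefore
$$\log\frac{r(\Pi_k)}{f_k(X)}\le\Big(\frac{\beta_0}{\beta_0-1}-2-\beta_0\Big)s_k+O(k\log k)=\frac{2-\beta_0^2}{\beta_0-1}\,s_k+O(k\log k).$$
This tends to $-\infty$, because $s_k$ grows at least geometrically. By Lemma 1, $\delta$ is not improvable at $\theta$, and $\theta$ was arbitrary. ∎

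## 7. Final comments

The two thresholds are far apart, and one of the spectra simulated in [4], $\lambda_j=\exp(-(1+j^2))$, lies between them. For this covariance operator, every componentwise estimator of the mean is inadmissible, by Theorem 3, while the conclusions of Theorem 2 hold. In this range, admissibility requires linking the coordinates.

The critical cases $\kappa=1$ and $\beta=\sqrt2$ are not decided here, nor are spectra too irregular to satisfy the stated assumptions. The continuum hypothesis is used only in Theorem 2(ii). That statement shows that the nonexistence of admissible universally measurable estimators cannot be proved, from the usual axioms of set theory, for any spectrum satisfying Assumption A2. We do not know whether a Borel admissible estimator exists between the factorial rate and the doubly exponential rate of Theorem 3(ii).
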